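# Eigenvalue and pseudospectrum processes generated by general banded Toeplitz matrices with the all-ones perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_n=T_n(b)+\delta J$, where $T_n(b)$ is a banded Toeplitz matrix with nonconstant symbol $b$, $J$ is the all-ones matrix, and $\delta\neq0$. Morimoto, Katori and Shirai derived the eigenvalue equation for $b(w)=w^m+aw^{m+1}$. We give it in closed form for every $b$. For fixed $b$ and $\delta$ we then find the limit set and the limit distribution of the eigenvalues, with no genericity assumption. Off a closed null set, the resolvent norm is of order $1$, $n$, or an explicit exponential, according as the winding number of the symbol curve has modulus $0$, $1$, or more. We deduce limits of the $\varepsilon_n$-pseudospectra, and the eigenvalue distribution under exponentially small i.i.d. noise with an atomless law of finite variance. The limit assertions of three conjectures of those authors follow, under restrictions on $\varepsilon_n$ and on $\lim m/n$ that cannot be omitted.

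## 1 Introduction

This paper concerns the effect of one dense rank 1 perturbation on the eigenvalues and pseudospectra of nonnormal Toeplitz matrices. The prototype of such matrices is the $n\times n$ shift $S=S_n$, with ones on the first superdiagonal. Its spectrum is $\{0\}$, yet a tiny perturbation can spread the eigenvalues along a circle. Burda et al. [5] met this effect in the non-Hermitian matrix-valued Brownian motion started at $S$. The sensitivity is measured by the *$\varepsilon$-pseudospectrum*
$$\sigma_\varepsilon(A)=\{z:\|(A-z)^{-1}\|>1/\varepsilon\}=\bigcup_{\|E\|<\varepsilon}\sigma(A+E),$$
where $\|\cdot\|$ is the spectral norm [11, 14].

Morimoto, Katori and Shirai [9] regarded an exponent $m$ as time and introduced
$$\textbf{model 1: }\ S^m+\delta J,\qquad\textbf{model 2: }\ S^m+aS^{m+1}+\delta J .$$
Their main result (Theorems 3.2 and 3.5 there) is a polynomial equation of degree $\lfloor(n-1)/m\rfloor+1$ for the non-zero eigenvalues. For model 2 they located its bounded solutions only under a condition that fails for fixed $m$ and large $n$. From computations they conjectured that the outermost loop of the symbol curve is traced by stable exact eigenvalues, while the inner loops belong to the pseudospectrum (Conjectures 4.3, 5.3 and 5.4). They also conjectured scaling limits at fixed $m/n$ (Conjecture 5.5). Their sequel [10] finds the Jordan structure at $0$ and estimates the pseudospectrum around it.

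Here we replace the two models by
$$A_n=T_n(b)+\delta J,\qquad T_n(b)=(b_{k-j})_{j,k=1}^n,\qquad \delta\in\mathbb C\setminus\{0\},$$
where $b(w)=\sum_k b_kw^k$ is any nonconstant Laurent polynomial. Thus $T_n(b)$ need be neither nilpotent nor triangular. We obtain the eigenvalue equation with a number of terms independent of $n$, and solve it asymptotically for fixed $b$ and $\delta$. The same formula controls the small singular values. Where the winding number $\kappa$ is non-zero, $T_n(b)-z$ is known to have $|\kappa|$ exponentially small singular values. We show, for $z$ off a closed null set, that $A_n-z$ has $|\kappa|-1$ of them and one more of order $1/n$. This separates the outer loop from the inner ones.

For $\delta=0$ the limit spectrum goes back to Schmidt and Spitzer [12]; see also [4]. Duits and Kuijlaars [6] studied the further curves on which two roots of the symbol have equal moduli, and such curves appear below. The closest result on limit sets is due to Koekenbier and Schulz-Baldes [8]. They treat block Toeplitz matrices perturbed in the corners, under nondegeneracy hypotheses that hold generically. They find arcs of the symbol curve joined to equal-modulus curves, as we do. Their theorem does not apply to $\delta J$, which is dense and has norm $n|\delta|$. For random perturbations with $\delta=0$, the limit distribution is known for polynomially small noise [2, 3] and, by work of Basak [1], for exponentially small noise. Our use of approximate null vectors and of anti-concentration follows [2, 3].

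Section 2 treats the exact eigenvalues. Section 3 treats the resolvent, the pseudospectra and random noise. Section 4 returns to the two models and the conjectures, and Section 5 lists open problems. Throughout, $\mathbb T$ is the unit circle, $c,C>0$ are constants independent of $n$ that may change between occurrences, and $x\asymp y$ means $cy\le x\le Cy$ for large $n$.

## 2 Exact Eigenvalue Processes

### 2.1 The characteristic polynomial

Write $b(w)=\sum_{k=-r}^sb_kw^k$ with $r\ge0$, $s\ge1$, $b_s\ne0$, and $b_{-r}\neq0$ if $r\ge1$. This loses no generality, because transposing $A_n$ replaces $b$ by the *reflected symbol* $b(1/w)$. Put $d=r+s$ and $\gamma=(-1)^sb_s$. Order the roots $w_j=w_j(z)$ of $w^r(b(w)-z)$ so that
$$|w_1|\le\dots\le|w_d|,$$
and set $w_j=0$ for $j\le0$ and $w_j=\infty$ for $j>d$. For $r\geq1$, reflection exchanges $r$ with $s$, and $w_{r+j}$ with $1/w_{r+1-j}$. For $z\notin b(\mathbb T)$, the winding number of $b(\mathbb T)$ about $z$ is
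$$\kappa(z)=\#\{1\le j\le d:|w_j|<1\}-r .$$

Let $F$ be the finite set consisting of $b_0$, $b(1)$ and the critical values of $b$. Off $F$ the roots are distinct and differ from $0$ and $1$. For $I\subset\{1,\dots,d\}$ define
$$W_I=\prod_{i\in I}w_i^{\,n+r}\prod_{i\in I,\ j\notin I}(w_i-w_j)^{-1}.$$
We use Widom's formula [15], [4, Theorem 2.8]: if the roots are distinct and $n\geq1$, then
$$\det T_n(b-z)=\gamma^n\sum_{|I|=s}W_I. \tag{2.1}$$

**Theorem 2.1.** *Let $n\ge2$ and $P_n(z)=\det(A_n-z)$. For all $z$,*
$$P_n(z)=\det T_n(b-z)+\delta\det T_{n-1}\big((2-w-w^{-1})(b-z)\big). \tag{2.2}$$
*For $z\notin F$,*
$$
\begin{aligned}
\gamma^{-n}P_n(z)={}&\sum_{|I|=s}W_I\Big[1+\frac{\delta}{b(1)-z}\Big(n+r+\sum_{i\in I}\frac1{1-w_i}-\sum_{j\notin I}\frac1{1-w_j}\Big)\Big]\\
&+\frac\delta\gamma\sum_{|I|=s-1}\frac{W_I}{\prod_{j\notin I}(1-w_j)^2}
+\frac\delta\gamma\sum_{|I|=s+1}\frac{W_I}{\prod_{i\in I}(1-w_i)^2}.
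\end{aligned}\tag{2.3}
$$

*Proof.* Let $L$ have columns $e_1-e_2,\dots,e_{n-1}-e_n,e_n$. Then $\det L=1$ and $L^{\mathsf T}JL=e_ne_n^{\mathsf T}$. The upper left block of size $n-1$ in $L^{\mathsf T}T_n(b-z)L$ is $T_{n-1}((2-w-w^{-1})(b-z))$. This gives (2.2).

Apply (2.1), with size $n-1$, to the symbol $-w^{-1}(w-x)(w-y)(b(w)-z)$, where $x\neq y$ are near $1$. The prefactor is $\gamma^{n-1}$, the exponent of the roots is again $n+r$, and we sum over subsets of size $s+1$ of $\{w_1,\dots,w_d,x,y\}$. As $x,y\to1$, the subsets containing both or neither of $x,y$ give the second line of (2.3). The others come in pairs indexed by $|I|=s$, and each pair contributes
$$W_I\,\frac{f(x)h(y)-f(y)h(x)}{x-y},\qquad f(x)=\frac{x^{n+r}}{\prod_{j\notin I}(x-w_j)},\quad h(y)=\frac1{\prod_{i\in I}(w_i-y)}.$$
The fraction tends to $f(1)h(1)\,(f'/f-h'/h)(1)$, and $f(1)h(1)=\gamma/(b(1)-z)$. Together with (2.1) this gives the first line. ∎

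**Remark 1.** Identity (2.2) is a determinant form of the classical insertion of a point mass on the unit circle (see [16]). For $r=0$, formula (2.3) becomes
$$P_n(z)=(b_0-z)^n\Big[1+\frac{n\delta}{b(1)-z}+\frac{\delta b'(1)}{(b(1)-z)^2}-\delta\sum_{j=1}^s\frac{w_j^{-n}}{(1-w_j)^2\,b'(w_j)}\Big].$$
For $b=w^m+aw^{m+1}$ this is a closed form of the equations in [9].

### 2.2 Limit set and limit distribution

From now until Section 4.3, $b$ and $\delta$ are fixed. Let $g=\gcd\{k\ne0:b_k\ne0\}$, and let $\ell\in\{1,\dots,g\}$ be the residue of $n$ modulo $g$. The number $g$ divides $r$ and $s$, and the non-zero roots fall into orbits of size $g$ under the $g$-th roots of unity. Conversely, if two holomorphic branches of the roots have identically equal moduli, their ratio is a constant $\omega$ with $b(\omega w)\equiv b(w)$, so $\omega^g=1$. Hence:

(∗) At most $g$ branches of the roots have identically equal moduli.

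Put $\Gamma=\{z:|w_r|=1\text{ or }|w_{r+1}|=1\}$. Let $\Lambda_+$ be the set of $z$ with $|w_{r+1}|<1$ and
$$\begin{cases}|w_{r+1}|=|w_{r+2}|,&g=1,\\ |w_r|=|w_{r+1}|\ \text{ or }\ |w_{r+g}|=|w_{r+g+1}|,&g\ge2.\end{cases}$$
At a point of $\Lambda_+\setminus\{b_0\}$, more than $g$ roots share the modulus $|w_{r+1}|=|w_{r+2}|$. Define
$$O_0=\{|w_r|<1<|w_{r+1}|\},\qquad O_+=\{|w_{r+1}|<1\}\setminus\Lambda_+,$$
$$Y_\ell^+=\{z\in O_+:\ell+(g-\ell)w_{r+1}^{\,g}=0\}.$$
Let $\Lambda_-,O_-,Y_\ell^-$ be the corresponding sets for the reflected symbol, taken to be empty if $r=0$. Put
$$\Lambda=\Gamma\cup\Lambda_+\cup\Lambda_-,\qquad Y_\ell=Y_\ell^+\cup Y_\ell^-.$$
The set $\Lambda$ is compact, has area zero by (∗), and has complement $O_0\cup O_+\cup O_-$. Since $b$ is a function of $w^g$, the set $Y_\ell$ has at most two points. It is empty unless $\ell<g/2$, and so is always empty for $g\le2$.

For $j\ge1$ and $0\le\rho\le1$, define
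$$\eta_j(z)=\min\{1,\ |w_{r+j}|,\ 1/|w_{r+1-j}|\},$$
$$V(z)=\log|b_s|+\sum_{i=1}^d\log\max\{1,|w_i|\},\qquad U_\rho=V+\sum_{j\ge2}\log\max\{\rho,\eta_j\}. \tag{2.4}$$
By Jensen's formula, $V(z)$ is the mean of $\log|b-z|$ over $\mathbb T$. Thus all these functions are invariant under reflection. Off $b(\mathbb T)$ we have $\eta_j<1$ exactly when $j\le|\kappa|$. Comparing $|w_r|$ and $|w_{r+1}|$ with $1$ gives
$$U_0=\log|b_s|+\max_{s-1\le|I|\le s+1}\ \sum_{i\in I}\log|w_i|. \tag{2.5}$$
We write $\mu_\rho=\Delta U_\rho/2\pi$. For comparison, the limit potential of $T_n(b)$ alone is $V+\sum_{j\ge1}\log\eta_j$ [4, Chapter 11].

**Lemma 2.2.** *The following estimates hold locally uniformly.*

(i) *On $O_0$, $|P_n|\asymp ne^{nV}$, and $V=U_0$.*

(ii) *On $O_+$ there are holomorphic functions $H_n$ with $|H_n|\asymp e^{nU_0}$ and*
$$P_n/H_n=\ell+(g-\ell)\,w_{r+1}^{\,g}+O(e^{-cn}).$$

*The reflected statement holds on $O_-$.*

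*Proof.* Put $I_0=\{r+1,\dots,d\}$. In each case we divide $P_n$ by a holomorphic non-vanishing function and estimate a holomorphic remainder. By the maximum principle it suffices to do this on compact sets avoiding $F$. There (2.3) applies and $|W_I|\asymp\prod_{i\in I}|w_i|^n$.

(i) All terms with $I\ne I_0$ are exponentially smaller than $W_{I_0}$. This function is holomorphic and non-zero on $O_0$, being symmetric in two separated groups of roots. Hence
$$P_n=n\delta\gamma^nW_{I_0}(b(1)-z)^{-1}(1+O(1/n)).$$

(ii) The dominant sets are $I=I_0\setminus\{j\}$ with $r<j\le r+g$, and all other terms are exponentially smaller. For $g=1$ take
$$H_n=\delta\gamma^{n-1}W_{I_0\setminus\{r+1\}}\prod_{k\le r+1}(1-w_k)^{-2}. \tag{2.6}$$
For $g\ge2$, the $j$-th dominant term of $P_n$ is
$$\frac{\delta\gamma^{n-1}W_{I_0}\,\chi}{\prod_{k\le r}(1-w_k)^2}\cdot\frac{w_j^{1-n}}{(1-w_j)^2},\qquad
\chi=\frac{\prod_{k\le r}(w_j-w_k)}{w_j^{r+1}\prod_{i\in I_0\setminus\{j\}}(w_i-w_j)}.$$
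Both groups of roots are unions of orbits, and $g$ divides $r$ and $s$. So $\chi$ does not depend on $j$, and it is holomorphic and non-zero on $O_+$. With $\zeta=w_{r+1}$,
$$\sum_{\omega^g=1}\frac{(\omega\zeta)^{1-n}}{(1-\omega\zeta)^2}
=g\zeta^{-n}\sum_{k\ge1,\ k\equiv\ell\ (g)}k\zeta^k
=\frac{g\,\zeta^{\ell-n}}{(1-\zeta^g)^2}\,\big(\ell+(g-\ell)\zeta^g\big).$$
Here $\zeta^{\ell-n}$ is a power of the non-vanishing holomorphic function $\zeta^g$. Let $H_n$ be the product of all factors except the last one. ∎

Put $B=\max_{\mathbb T}|b|+1$ and $D=\{|z|\le B\}$. Let $\|E\|\le1$ and $n|\delta|>2B$. Since $\delta J$ is normal, the spectrum of $\delta J+t(T_n(b)+E)$, $0\le t\le1$, stays in $D\cup(n\delta+D)$. So $A_n+E$ has one *outlier* in $n\delta+D$ and $n-1$ eigenvalues in $D$. We use the following version of a standard lemma.

**Lemma 2.3.** *Let $E_n$ be random with $\mathbb P(\|E_n\|\le1)\to1$. Suppose that, for almost every $z$,*
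$$u_n(z):=n^{-1}\log|\det(A_n+E_n-z)|\to U_\rho(z)\quad\text{in probability}.$$
*Then $\mu_\rho$ is a probability measure, and the empirical eigenvalue distribution of $A_n+E_n$ converges weakly to it in probability.*

*Proof.* On the event $\|E_n\|\le1$, the location of the eigenvalues bounds $u_n$ in $L^2$ of each disk, uniformly in $n$. Fubini's theorem and uniform integrability give $u_n\to U_\rho$ in $L^1_{\rm loc}$, in probability. Apply $\Delta/2\pi$, and use that mass $1-1/n$ lies in $D$. ∎

**Theorem 2.4.** *For every fixed $b$ and $\delta\neq0$ the following hold.*

(i) *The empirical eigenvalue distribution of $A_n$ converges weakly to $\mu_0$, whose support is $\Lambda$.*

(ii) *As $n\to\infty$ with $\ell$ fixed, $\sigma(A_n)\cap D\to\Lambda\cup Y_\ell$ in the Hausdorff metric. Each point of $Y_\ell$ attracts exactly one eigenvalue.*

*Proof.* Lemmas 2.2 and 2.3 give the weak convergence. The function $w_{r+1}^{\,g}$ is injective on $O_+$, since it determines $z$. So Lemma 2.2 and Hurwitz's theorem show that the eigenvalues have no limit points off $\Lambda\cup Y_\ell$, and that exactly one tends to each point of $Y_\ell$. In particular $\operatorname{supp}\mu_0\subset\Lambda$.

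It remains to prove $\Lambda\subset\operatorname{supp}\mu_0$, which also completes (ii). We use the familiar minimum-principle argument for competing exponentials (cf. [13]). Suppose that $U_0$ is harmonic near $z_0\in\Lambda$. If a root vanishes at $z_0$, then $r=0$ and $w_1=w_2=0$, so $U_0(z_0)=-\infty$, which is impossible.

Otherwise substitute $z=z_0+x^k$, with $k$ chosen so that all roots are holomorphic in $x$. By (2.5), $U_0$ is a maximum of harmonic functions of $x$ indexed by the sets $I$. Each of them that attains the maximum at $x=0$ equals $U_0$ identically, by the minimum principle.

If $z_0\in\Gamma$, two maximizing sets differ by a single root. That branch has constant modulus, so it is constant, which is absurd. If $z_0\in\Lambda_\pm$, more than $g$ roots are tied, and any two of them can be exchanged between maximizing sets. Their moduli then agree identically, contrary to (∗). ∎

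## 3 Pseudospectrum Processes

### 3.1 The resolvent norm

Let $\tau_1(z)\le\dots\le\tau_n(z)$ be the singular values of $A_n-z$. For bounded $z$ we have $\tau_n\le Cn$ and $\tau_{n-1}\le C$, since $J$ has rank 1.

**Lemma 3.1.** *Fix $k\ge0$. For $z$ in a bounded set, with $\vartheta=\operatorname{dist}(z,b(\mathbb T))>0$, and for large $n$,*
$$\prod_{j>k}\tau_j\le Cn\,\vartheta^{-(k+d+1)}e^{nV(z)}.$$

*Proof.* The circulant matrix with symbol $b-z$ differs from $A_n-z$ by a matrix of rank at most $d+1$. Its singular values $\sigma_1\le\dots\le\sigma_n$ are the numbers $|b(\omega)-z|$ with $\omega^n=1$. They are at least $\vartheta$, and their product is
$$|b_s|^n\prod_i|1-w_i^n|\le2^de^{nV}.$$
Use the interlacing inequality $\tau_j\le\sigma_{j+d+1}$ for $j\le n-d-1$. The remaining $d+1$ factors have product at most $Cn$. ∎

Let $\Omega$ be the complement of the closed null set $\Lambda\cup b(\mathbb T)\cup F\cup\bigcup_\ell Y_\ell$.

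**Theorem 3.2.** *Locally uniformly on $\Omega$, with $k=|\kappa(z)|$,*
$$\tau_j\asymp\eta_{j+1}^{\,n}\ \ (1\le j<k),\qquad \tau_k\asymp\frac1n\ \ (\text{if }k\ge1),\qquad\tau_{k+1}\asymp1 .$$
*In particular,*
$$\|(A_n-z)^{-1}\|\asymp\begin{cases}1,&\kappa=0,\\ n,&|\kappa|=1,\\ \eta_2(z)^{-n},&|\kappa|\ge2.\end{cases}$$

*Proof.* If $k=0$, Lemmas 2.2 (i) and 3.1 give $\tau_1=|P_n|/\prod_{j>1}\tau_j\ge c$. By reflection we may now assume $\kappa=k\ge1$.

For $1\le j\le k$, consider the sequences $v_q=\sum_{i\le r+j}c_iw_i^{\,q}$ that vanish for $1-r\le q\le0$. Let $\mathcal V_j$ be the space of their restrictions $v=(v_1,\dots,v_n)$. The roots involved are distinct, non-zero and inside $\mathbb T$. So $\|v\|\asymp\max_i|c_i|$ by Vandermonde's determinant, and $\dim\mathcal V_j\ge j$. Only the last $s$ entries of $(T_n(b)-z)v$ can be non-zero, and
$$\|(T_n(b)-z)v\|\le C\eta_j^{\,n}\|v\|,\qquad v\in\mathcal V_j. \tag{3.1}$$

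For $j<k$, the vectors of $\mathcal V_{j+1}$ with zero sum form a space of dimension at least $j$, on which $J$ vanishes. The min–max principle gives $\tau_j\le C\eta_{j+1}^{\,n}$.

Next let $v\in\mathcal V_k$, let $\mathbf 1$ be the all-ones vector, and put
$$\alpha=\sum_{q=1}^n v_q=O(\|v\|),\qquad t=-\frac{\delta\alpha}{n\delta+b(1)-z}=O(\|v\|/n).$$
Then $\|v+t\mathbf1\|\asymp\|v\|$. Also $(A_n-z)\mathbf1=(n\delta+b(1)-z)\mathbf1+e$, where $e$ is supported on $d$ boundary entries and $\|e\|\le C$. Therefore
$$(A_n-z)(v+t\mathbf1)=(T_n(b)-z)v+te ,$$
which has norm $O(\|v\|/n)$ by (3.1). Thus $\tau_k\le C/n$.

Finally, $\tau_{k+1}\le C$, and $\prod_{j>k+1}\tau_j\le Cne^{nV}$ by Lemma 3.1. The product of all these upper bounds is
$$Ce^{nV}\prod_{j=2}^k\eta_j^{\,n}=Ce^{nU_0}.$$
But $\prod_j\tau_j=|P_n|\ge ce^{nU_0}$ by Lemma 2.2 (ii). Hence every one of the upper bounds is attained up to a constant factor. ∎

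### 3.2 Limits of pseudospectra and stable eigenvalues

For $0<\rho\le1$ put $K_\rho=\{z:|w_{r+2}|\le\rho\ \text{ or }\ |w_{r-1}|\ge1/\rho\}$. Off the symbol curve, $K_1$ is the set where $|\kappa|\ge2$.

**Theorem 3.3.** *Let $n\to\infty$ with $\ell$ fixed, and let $\varepsilon_n\to0$. In the Hausdorff metric, $\sigma_{\varepsilon_n}(A_n)\cap D$ converges*

(i) *to $b(\mathbb T)\cup\{\kappa\ne0\}$, if $n\varepsilon_n\to\infty$;*

(ii) *to $\Lambda\cup Y_\ell\cup K_\rho$, if $n\varepsilon_n\to0$ and $\varepsilon_n^{1/n}\to\rho\in(0,1]$.*

*Proof.* In case (i) put $\rho=1$. We first show that every point of the stated limit is approached. This holds for $\Lambda\cup Y_\ell$ by Theorem 2.4. By Theorem 3.2 and the density of $\Omega$, it holds for the closure of $\{\eta_2<\rho\}$, and in case (i) also for $\{\kappa\ne0\}$. Since $b(\mathbb T)\subset\Gamma\cup K_1$, it suffices to check that
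$$K_\rho\subset\Lambda\cup\overline{\{\eta_2<\rho\}}.$$
Up to reflection, let $z_0\notin\Lambda$ satisfy $|w_{r+2}(z_0)|=\rho$. Choose $w'$ near $w_{r+2}(z_0)$ with $|w'|<\rho$, and put $z=b(w')$. If $g=1$, then $|w_{r+1}(z_0)|<\rho$, and $w'$ is a further root at $z$. If $g\ge2$, then $|w_r(z_0)|<\rho$, and the orbit of $w'$ gives $g$ further roots. In both cases $\eta_2(z)<\rho$.

Now let $z_0$ lie outside the stated limit. Take a small closed disk $N$ about it, also outside that limit. For large $n$ it contains no eigenvalue, so $\log\|(A_n-z)^{-1}\|$ is subharmonic on $N$.

If $\rho=1$, then $N$ misses $b(\mathbb T)$ and we may assume $\partial N\subset\Omega$. Theorem 3.2 and the maximum principle bound the resolvent on $N$ by $C$ in case (i), and by $Cn$ in case (ii).

If $\rho<1$, choose $\rho'\in(\rho,1)$ with $\eta_2>\rho'$ on $N$. The functions
$$\max\{0,\ n^{-1}\log\|(A_n-z)^{-1}\|+\log\rho'\}$$
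are subharmonic. They are uniformly bounded, since $\tau_1\ge|P_n|/(nC^n)\ge c^n$ by Lemma 2.2. They tend to $0$ almost everywhere by Theorem 3.2. The sub-mean value inequality makes this convergence uniform near $z_0$.

In every case a neighborhood of $z_0$ is eventually disjoint from $\sigma_{\varepsilon_n}(A_n)$. ∎

Near regular points of $\Gamma$, individual eigenvalues are only polynomially sensitive.

**Proposition 3.4.** *Suppose that $z_0\ne b(1)$ and $|w_r|<|w_{r+1}|=1<|w_{r+2}|$ at $z_0$. There is a neighborhood of $z_0$ in which, for large $n$, each eigenvalue $\lambda$ of $A_n$ is simple and satisfies $\operatorname{dist}(\lambda,b(\mathbb T))\asymp(\log n)/n$. If $\|E\|\le cn^{-d-3}$, then $A_n+E$ has exactly one eigenvalue within distance $Cn^{d+2}\|E\|$ of $\lambda$.*

*Proof.* Here $g=1$, and $\zeta=w_{r+1}(z)$ is holomorphic near $z_0$ with $\zeta'\ne0$. Only $I_0$ and $I_0\setminus\{r+1\}$ compete in (2.3). With $H_n$ as in (2.6), and using the maximum principle if $z_0\in F$, we get
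$$G_n:=P_n/H_n=1-\zeta^n(n\phi+\psi)+O(e^{-cn}),$$
where $\phi,\psi$ are holomorphic and independent of $n$, and $\phi$ has no zeros.

At a zero $\lambda$ of $G_n$ we have $\zeta^n(n\phi+\psi)=1+o(1)$, and so $|G_n'(\lambda)|\asymp n$. On $|z-\lambda|\le1/n$ we have $|\zeta|^n\asymp1/n$. On this disk, therefore,
$$G_n=O(1),\qquad |H_n|\asymp e^{nV},\qquad \operatorname{dist}(z,b(\mathbb T))\asymp1-|\zeta|\asymp(\log n)/n.$$
Cauchy's estimate for $G_n''$ gives $|G_n(z)|\ge cn|z-\lambda|$ for $|z-\lambda|\le c/n$. By Lemma 3.1 with $k=1$,
$$\tau_1(z)\ge c\,n^{-d-2}|z-\lambda|$$
on this smaller disk. So for $0\le t\le1$, the matrix $A_n+tE$ has no eigenvalue in the annulus $Cn^{d+2}\|E\|<|z-\lambda|\le c/n$. Continuity in $t$ finishes the proof. ∎

### 3.3 Random perturbations

**Theorem 3.5.** *Let the entries of $Z_n$ be i.i.d. with a fixed atomless law on $\mathbb C$ of finite variance. Assume that $\varepsilon_n^{1/n}\to\rho\in(0,1]$ and $n^{d+1}\varepsilon_n\to0$. Then the empirical eigenvalue distribution of $A_n+\varepsilon_nZ_n$ converges weakly in probability to $\mu_\rho$.*

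*On $\{\eta_2>\rho\}$ the measure $\mu_\rho$ agrees with $\mu_0$. On $\{|w_{r+1}|<\rho\}$ it agrees with the image of $d\theta/2\pi$ under $\theta\mapsto b(\rho e^{i\theta})$.*

*Proof.* Fix $z\in\Omega$, and if $\rho<1$ assume that no $\eta_j(z)$ equals $\rho$. This excludes only a null set. Put $M=A_n-z$, $E=\varepsilon_nZ_n$, and
$$k=\#\{j\ge2:\eta_j<\rho\}\le d-1,\qquad \Pi_n=\prod_{j>k}\tau_j.$$
The Hilbert–Schmidt norm shows that $\|E\|/(n\varepsilon_n)$ is bounded in probability. By Theorem 3.2, $\tau_1,\dots,\tau_k$ are exponentially smaller than $\varepsilon_n$, and
$$n^k\|E\|/\tau_{k+1}\to0\quad\text{in probability}. \tag{3.2}$$
Lemma 2.2 and Theorem 3.2 also give
$$n^{-1}\log(\varepsilon_n^k\Pi_n)\to V+k\log\rho+\sum_{j\ge k+2}\log\eta_j=U_\rho(z).$$
By Lemma 2.3 it is enough to show that $|\det(M+E)|=e^{o(n)}\varepsilon_n^k\Pi_n$ in probability. The upper bound follows from (3.2) and $|\det(M+E)|\le\prod_j(\tau_j+\|E\|)$.

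For the lower bound, the Cauchy–Binet formula provides a submatrix $M'$ of size $n-k$ with $|\det M'|\ge n^{-k}\Pi_n$. Its $j$-th largest singular value is at most that of $M$. Hence its least singular value is at least $n^{-k}\tau_{k+1}$. If $E'$ is the matching submatrix of $E$, then (3.2) gives
$$|\det(M'+E')|\ge e^{-o(n)}\Pi_n\quad\text{in probability}.$$

Now restore the deleted rows and columns one pair at a time. At each step the new determinant is $\pm\varepsilon_nZ_{ij}X+X'$. Here $X$ is the previous determinant, and the new corner entry $Z_{ij}$ is independent of $(X,X')$. So the new determinant has modulus at least $\varepsilon_n|X|/n$, except with probability at most
$$\sup_{x\in\mathbb C}\mathbb P(|Z_{11}-x|\le1/n).$$
This tends to $0$ because the law has no atoms. After $k$ steps we have the lower bound.

On $\{\eta_2>\rho\}$ we have $U_\rho=U_0$. On $\{|w_{r+1}|<\rho\}$, Jensen's formula gives
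$$U_\rho(z)=\log|b_s|+\sum_{i=r+2}^d\log\max\{\rho,|w_i|\}=\int_0^{2\pi}\log|b(\rho e^{i\theta})-z|\,\frac{d\theta}{2\pi}-\log\rho .$$
Both sets are open, so taking Laplacians proves the last two assertions. ∎

## 4 Asymptotics of the Two Models in Infinite Matrix Limits

### 4.1 Model 1

Let $b=w^m$ with $m$ fixed. Then $r=0$, $g=m$, and all roots have modulus $|z|^{1/m}$. Let $\nu_R$ be the uniform probability measure on $|z|=R$, with $\nu_0$ the point mass at $0$. Formula (2.4) gives
$$\mu_\rho=\frac1m\,\nu_1+\frac{m-1}m\,\nu_{\rho^m}.$$
Moreover, $K_\rho=\{|z|\le\rho^m\}$ for $m\ge2$, while $K_\rho$ is empty for $m=1$.

By Theorem 3.3, the pseudospectrum in $D$ tends to the closed unit disk if $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$. This is the limit asserted in Conjecture 5.3 of [9]. If $n\varepsilon_n\to0$ and $\varepsilon_n^{1/n}\to1$, the same limit holds for $m\ge2$, but for $m=1$ the limit is only $\mathbb T$.

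**Remark 2.** If $\ell<m/2$, then $Y_\ell=\{-\ell/(m-\ell)\}$. One non-zero eigenvalue therefore converges to a point inside $\mathbb T$, and it must be excepted from Proposition 5.1 of [9].

**Remark 3.** Take $n=200$, $m=2$, and a noise level $10^{-16}$, typical of double precision. Then $\rho^m=10^{-0.16}\approx0.69$. The inner circle computed in [9] has radius about $0.7$.

### 4.2 Model 2

Let $b=w^m+aw^{m+1}$ with $m$ fixed and $a\ne0$, so that $r=0$ and $g=1$. Replacing $a$ by $|a|$ only rotates the sets $\Gamma,\Lambda,K_\rho$ and the measures $\mu_\rho$. We therefore take $a>0$.

For $m\ge2$, let $\theta_*\in(0,\pi/m)$ solve $m\theta+\arg(1+ae^{i\theta})=\pi$. For $m=1$, let $\theta_*=\arccos(-1/(2a))$ if $a>1/2$, and $\theta_*=\pi$ otherwise.

**Proposition 4.1.** *The set $\Gamma$ equals $\{b(e^{i\theta}):|\theta|\le\theta_*\}$. It is a simple closed curve that encloses the rest of $b(\mathbb T)$. The eigenvalues other than the outlier converge in the Hausdorff metric to $\Gamma\cup L$, where*
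$$L=\begin{cases}[\,b(e^{i\theta_*}),\,0\,],&m\ge2,\\ [-a,\,-1/(4a)],&m=1,\ a>1/2,\\ \emptyset,&m=1,\ a\le1/2.\end{cases}$$
*Proposition 3.4 applies at every non-real point of $\Gamma$.*

*Proof.* For fixed $t>0$, the modulus $|b(te^{i\theta})|$ is strictly decreasing in $|\theta|\in[0,\pi]$. So two non-zero roots of equal modulus are conjugate or form a double root, and in both cases $z$ is real. For $z>0$ the positive root is simple and strictly the smallest. Thus $\Lambda_+\subset(-\infty,0]$, and the last assertion follows.

For $m=1$ the two roots sum to $-1/a$, so $w_1$ is a root with $\operatorname{Re}w\ge-1/(2a)$. The moduli are tied exactly on the line $\operatorname{Re}w=-1/(2a)$, where $z=-a|w|^2$. This gives $\Gamma$ and $L$.

For $m\ge2$, put $\Psi(te^{i\theta})=m\theta+\arg(1+ate^{i\theta})$ on the sector $0\le\theta\le\pi/m$. Since $\pi/m\le\pi/2$, the function $\Psi$ is strictly increasing in $\theta$ and nondecreasing in $t$, and $|b|$ is strictly increasing in $t$. Let $Q$ be the closed set where $\Psi\le\pi$, including the origin. The polynomial $b$ is open and proper, and it maps $\partial Q$ into $\mathbb R$. Hence it maps $Q$ onto the closed upper half-plane.

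We claim that $w=te^{i\theta}\in Q\setminus\{0\}$ is a root of least modulus for $z=b(w)$. Suppose that $b(w')=b(w)$ with $|w'|<t$. Comparing moduli forces $|\arg w'|<\theta$. Then $|\arg b(w')|<\Psi(w)\le\pi$, a contradiction. This proves the claim and, with conjugation, identifies $\Gamma$. For $z<0$ the root in $Q$ is non-real, so it is tied with its conjugate. Also $w_1=w_2=0$ at $z=0$.

For every $m$, the arc $0<\theta<\theta_*$ lies in the upper half-plane and has strictly decreasing modulus. So $\Gamma$ is a simple closed curve. The nonempty bounded open set $\{|w_1|<1\}$ misses $\Gamma$ and has its boundary in $\Gamma$, so it is the interior of $\Gamma$. It contains the rest of $b(\mathbb T)$. For $m\ge2$ we also get $\Lambda_+=(b(e^{i\theta_*}),0]$. Now apply Theorem 2.4. ∎

Proposition 4.1 proves Conjecture 5.4 (i) of [9], with individual stability established away from the two real points of $\Gamma$.

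The *inner part* of the symbol curve is the closed curve $\theta_*\le\theta\le2\pi-\theta_*$. Inside $\Gamma$ its winding number is $\kappa-1\ge0$. So the region it encloses agrees with $K_1$ off the symbol curve. Also $L\subset K_1$. By Theorem 3.3,
$$\sigma_{\varepsilon_n}(A_n)\cap D\to\Gamma\cup K_1\qquad\text{if } n\varepsilon_n\to0,\ \ \varepsilon_n^{1/n}\to1.$$
This is the limit asserted in Conjecture 5.4 (ii). It fails if $n\varepsilon_n\to\infty$, and in particular for fixed $\varepsilon$, because the whole interior of $\Gamma$ is then filled.

**Remark 4.** We have $b(\rho w)=\rho^m(w^m+a\rho\,w^{m+1})$. So $K_\rho$ is $\rho^m$ times the set $K_1$ for the parameter $a\rho$. By Theorem 3.5, noise of size $\rho^n$ with $\rho<1$ leaves the limit measure unchanged off $K_\rho$. Inside the outermost loop of $b(\rho\mathbb T)$, it places the limit measure on the inner part of that curve. This is the counterpart, for i.i.d. noise, of the size reduction in Conjecture 4.3 of [9]. The reduction combines the factor $\rho^m$ with the change $a\mapsto a\rho$.

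### 4.3 Time proportional to the size

Now let $A_n=S^m+aS^{m+1}+\delta J$, with $a\in\mathbb C$ and $\delta\ne0$ fixed, and let $m/n\to t\in(0,1)$. Assume $1/t\notin\mathbb N$ and put $p=\lfloor1/t\rfloor$. Let $u\in\mathbb R^{2p+1}$ be the unit vector whose entries are alternately $\sqrt{1-pt}$ and $\sqrt{(p+1)t-1}$, starting with the former. Let $B_t$ be the compression of $(1+a)S_{2p+1}^2$ to $u^\perp$, and put
$$M_t=B_t\oplus(1+|a|)S_{p+1}.$$
We write $s_{\min}$ for the least singular value.

**Proposition 4.2.** *Under these assumptions, $s_{\min}(A_n-z)\to s_{\min}(M_t-z)$ locally uniformly in $z\in\mathbb C$. The spectrum of $A_n$, with the outlier removed, converges to $\sigma(M_t)$ in the Hausdorff metric.*

*Proof.* Write $n=pm+q$. Both $q$ and $m-q$ are positive and of order $n$. Cut $\{1,\dots,n\}$ into $2p+1$ consecutive intervals of lengths $q,m-q,\dots,q$. Let $\mathcal F$ be the span of their normalized indicator vectors.

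This space reduces $S^m$ and $J$. On it they act as $S_{2p+1}^2$ and $nu_nu_n^{\mathsf T}$, with unit vectors $u_n\to u$, and $J$ vanishes on $\mathcal F^\perp$. Both $S$ and $S^*$ differ from the identity on $\mathcal F$ by $O(n^{-1/2})$. Put $T=S^m(1+aS)$, and let $T'$ be its compression to $\mathcal F^\perp$. Then, in norm,
$$A_n=\big((1+a)S_{2p+1}^2+n\delta u_nu_n^{\mathsf T}\big)\oplus T'+o(1),\qquad T=(1+a)S_{2p+1}^2\oplus T'+o(1).$$
For the first summand of $A_n-z$, eliminate the row and column of $u_n$. The pivot is $n\delta+O(1)$ and the multipliers are $O(1/n)$. So its least singular value tends to $s_{\min}(B_t-z)$.

For $T'$ we use the standard model of a nilpotent contraction (cf. [7]). Put $X=T/(1+|a|)$ and $R=(1-X^*X)^{1/2}$. Since $X^{p+1}=0$, the map $x\mapsto(Rx,RXx,\dots,RX^px)$ is an isometry intertwining $X$ with $S_{p+1}\otimes1$. Hence
$$s_{\min}(T'-z)+o(1)\ge s_{\min}(T-z)\ge s_{\min}\big((1+|a|)S_{p+1}-z\big).$$

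For the reverse inequality, choose $q$-th roots of unity $\omega\ne1$ with $|1+a\omega|\to1+|a|$. Place the vector $q^{-1/2}(\omega^k)_{k=1}^q$ on each of the $p+1$ intervals of odd index. The resulting $p+1$ vectors are orthonormal and lie in $\mathcal F^\perp$. On their span, $T$ acts as $(1+a\omega)S_{p+1}$ up to $O(q^{-1/2})$. This matrix is unitarily equivalent to $|1+a\omega|S_{p+1}$, which proves the first assertion.

That assertion excludes limit points of eigenvalues off $\sigma(M_t)$. Suppose a small disk about $z_0\in\sigma(M_t)$ were free of eigenvalues along a subsequence. The maximum principle would then bound the resolvent at $z_0$, contradicting $s_{\min}(A_n-z_0)\to0$. ∎

**Remark 5.** This proves the scaling limit in Conjecture 5.5 of [9] when $1/t\notin\mathbb N$. At $t=1/p$ with an integer $p\ge2$, the resolvent norm has no such limit. For $n=pm$, the same proof with $p$ intervals gives a limit matrix whose two summands have sizes $p-1$ and $p$. So $\lim s_{\min}(A_n-z)\ge c|z|^p$ for small $z$. For $n=pm+\lfloor\sqrt m\rfloor$, the zero-sum test vectors above give $\limsup s_{\min}(A_n-z)\le C|z|^{p+1}$.

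## 5 Concluding Remarks and Future Problems

The results of Sections 2 and 3 are governed by the numbers $\eta_1\le\eta_2\le\cdots$. Adding $\delta J$ deletes $\log\eta_1$ from the limit potential of $T_n(b)$. Noise of size $\rho^n$ replaces each remaining $\eta_j$ by $\max\{\rho,\eta_j\}$. None of the limits depends on the value of $\delta\ne0$.

Three questions remain open here.

(i) Conjecture 4.3 of [9] refers to actual rounding errors, which are not independent. We have treated worst-case and i.i.d. perturbations, but no floating-point algorithm.

(ii) We have not described the pseudospectra when $n\varepsilon_n$ tends to a positive constant, or when $m\to\infty$ with $m=o(n)$.

(iii) The exponent $d+2$ in Proposition 3.4 comes from the crude comparison in Lemma 3.1, and we do not expect it to be optimal.
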